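\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal stopping via replicated pseudo regression]{Optimal stopping at optimal cost via replicated pseudo regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayer, Redmann and Schoenmakers showed that pseudo regression with $M$ samples and $K$ basis functions recovers the continuation functions of a stopping problem up to $\sqrt{K/M}$ plus the projection error. The cost is at least of order $MK$ per exercise date. Using a weighted design and a randomized evaluation of the value function, we obtain this accuracy at cost $O(M+K^2\log K)$ when the coefficients are bounded in $\ell^1$. For a fixed number of dates, the condition on the coefficients can be dropped at the price of logarithmic factors. A cost of order $M+K^2$ is shown to be necessary. For approximation rates $\alpha>1/2$, the complexity falls from $\varepsilon^{-2-2/\alpha}$ to its exact order $\varepsilon^{-2-1/\alpha}$.
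\end{abstract}
\maketitle

\section{Introduction}

Many early exercise decisions in financial and energy markets are optimal stopping problems in discrete time, the Bermudan option being the standard example. When the state has more than a few components, such problems are usually solved by combining the Bellman equation with simulation and regression, following Longstaff and Schwartz \cite{LS} or Tsitsiklis and Van Roy \cite{TV}.

At each of $J$ dates these algorithms estimate a conditional expectation from $M$ samples, within the span of $K$ basis functions. Least squares takes about $MK^2$ operations per date; see \cite{Za} for its error analysis. Bayer, Redmann and Schoenmakers \cite{BRS} instead draw the starting points from a measure whose Gram matrix is known. This \emph{pseudo regression} needs about $MK$ operations per regression. Their main theorem bounds the $L^2$ error of the continuation functions by
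\begin{equation}\label{eq:rate}
\sqrt{K/M}+\text{projection error},
\end{equation}
times a factor exponential in $J$.

If the projection error decays like $K^{-\alpha}$, accuracy $\varepsilon$ therefore costs $\varepsilon^{-2-2/\alpha}$, against $\varepsilon^{-2-3/\alpha}$ for least squares (cf.\ \cite{BKS}). Only $M\asymp\varepsilon^{-2-1/\alpha}$ of these operations are simulations. For bases supported on the cells of a partition, the remaining factor $K$ is known to disappear up to the cost of sorting \cite{BW}. For general bases we know of no bound for the backward recursion that improves on $MK$.

The factor $K$ is paid twice for each sample. The whole basis is evaluated at the starting point to update the coefficients. It is evaluated again at the end point to compute the value function of the next date. We avoid the first expense by launching many transitions from each of a few starting points. We avoid the second by reading only a random initial segment of the expansion, ordered by the size of the coefficients. This can be done without bias, although the expansion sits inside a maximum. We call the resulting method \emph{replicated pseudo regression} and prove the following.

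\begin{itemize}
\item It attains the rate \eqref{eq:rate}, and the cash-flows need only be square integrable. With $R$ the bound on the density ratios, the growth factor of the main theorem of \cite{BRS}, which is at least $(1+2\sqrt R)^{J-1}$, becomes $(1+R+\dots+R^{J-1})^{1/2}$ (Theorem~\ref{thm:main}).
\item For orthonormal bases and coefficients bounded in $\ell^1$, the cost per date is $O(M+K^2\log K)$. It is always $O(MK)$ (Theorem~\ref{thm:cost}).
\item For bounded cash-flows and fixed $J$, a variant costs $M+K^2$ up to logarithms, with no condition on the coefficients or on the density ratios (Theorem~\ref{thm:nested}).
\item Every method that attains \eqref{eq:rate} for arbitrary bases has cost at least of order $M+K^2$ (Theorem~\ref{thm:lower}). The complexity exponent at approximation rate $\alpha$ is exactly $\max(2+1/\alpha,\,2/\alpha)$ (Corollary~\ref{cor:complexity}).
\end{itemize}

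The cost bounds need one operation not used in \cite{BRS}: sampling from a reweighted reference measure. This measure does not depend on the stopping problem. We check that it can be sampled cheaply for standard bases, including the Hermite polynomials of \cite{BRS}.

Several of our tools are known. Repeated Monte Carlo projection of a residual under the reweighted measure is due to Wasilkowski and Wo\'zniakowski \cite{WW} and Krieg \cite{Kr}, for noiseless data; see also \cite{CM}. Ludkovski \cite{Lu} used replicated designs for Bermudan options. The closest work on the regression step is that of Adcock, Hientzsch, Narayan and Xu \cite{AHNX}, who combine reweighting and replication in a single least squares problem. Inside a dynamic program these techniques still leave the cost $MK$ at the end points. Our remedy applies the coupled sum estimator of Rhee and Glynn \cite{RG} to a sorted expansion, with probabilities as in Maurey's method \cite{Pi}. Levels with different numbers of basis functions appear in \cite{BDN}, where they speed up the valuation of stopping rules that have already been trained. The contributions here are the cost bounds for the whole recursion and their optimality.

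\subsection*{Outline of the paper}
Section~\ref{sec:recap} fixes the setting and states the result of \cite{BRS}. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:acc} its accuracy. Upper and lower bounds on the cost follow in Section~\ref{sec:cost}, and open points in Section~\ref{sec:concl}. The longer proofs are in the Appendix.

\section{Recap of optimal stopping and pseudo regression}\label{sec:recap}

\subsection{Optimal stopping in discrete time}
Let $X_0,\dots,X_J$ be a Markov chain in a Borel subset of $\mathbb R^d$, with kernel $P_j$ from date $j$ to date $j+1$. Stopping at date $j$ pays $f_j(X_j)\ge0$. The value functions $v_j$ and continuation functions $c_j$ satisfy
\[
v_J=f_J,\qquad c_j=P_jv_{j+1},\qquad v_j=\max(f_j,c_j),\qquad 0\le j<J .
\]
It is optimal to stop as soon as $f_j\ge c_j$. As in \cite{BRS}, the task is to compute the functions $c_j$, rather than a single price.

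For each $j<J$ we fix a probability measure $\mu_j$ and write $\|\cdot\|_j$ for the norm of $L^2(\mu_j)$. We also fix basis functions $\psi_j=(\psi_{j,1},\dots,\psi_{j,K})^\top$ with Gram matrix $\G_j=\int\psi_j\psi_j^\top d\mu_j$. On $\mathbb R^K$, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm.

\begin{assumption}\label{ass:main}
There are $\kappa,R\ge1$ such that
\begin{itemize}
\item[(i)] the eigenvalues of $\G_j$ lie in $[1/\kappa,1]$ for $0\le j<J$;
\item[(ii)] $\mu_jP_j\le R\,\mu_{j+1}$ for $0\le j<J-1$;
\item[(iii)] $f_{j+1}\in L^2(\mu_jP_j)$ for $0\le j<J$.
\end{itemize}
\end{assumption}

Condition (i) is the eigenvalue condition of \cite{BRS} after rescaling the basis, and $\kappa=1$ is the orthonormal case. Backward induction gives $v_{j+1}\in L^2(\mu_jP_j)$ and $c_j\in L^2(\mu_j)$. Let $\gamma_j^\top\psi_j$ be the orthogonal projection of $c_j$ onto the span of $\psi_j$, and put
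\[
a_j:=\|c_j-\gamma_j^\top\psi_j\|_j,\qquad
\sigma_j^2:=\int\Var\big[v_{j+1}(X_{j+1})\,\big|\,X_j=x\big]\,\mu_j(dx).
\]

\subsection{The known bound for pseudo regression}
Assume (i) and $0\le f_j\le D$. Suppose that the $\mu_j$ have positive densities and that $\mu_jP_j\cdots P_{l-1}\le R_\infty\mu_l$ for $j<l<J$. Theorem~4.5 of \cite{BRS} states that the pseudo Longstaff--Schwartz estimates, computed from $M$ fresh trajectories per date and kept in $[0,D]$, satisfy
\begin{equation}\label{eq:BRS}
\big(\E\|\overline c_j-c_j\|_j^2\big)^{1/2}\le
\eta\Big(\sqrt{K/M}+\max_{j\le l<J}a_l\Big)\big(1+R_\infty^{1/2}(\eta+1)\big)^{J-j-1}.
\end{equation}
Here $\eta\ge1$ does not depend on $K$ or $M$, and we measure the projection error of date $l$ under $\mu_l$, as the proof there requires. For the Tsitsiklis--Van Roy version the last factor is $\sum_{i<J-j}(R^{1/2}(\eta+1))^i$ \cite[Theorem~4.7]{BRS}. With orthonormal bases the two versions cost $O(J^2MK)$ and $O(JMK)$. These hypotheses imply Assumption~\ref{ass:main} with $R\le R_\infty$.

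\section{The replicated pseudo regression approach}\label{sec:alg}

Throughout, $M$ is the number of transitions allowed per date. We put $n:=\lceil4\kappa K\rceil$ and assume $M\ge2n$; for smaller $M$ the rate \eqref{eq:rate} is at least of order one. Let
\begin{equation}\label{eq:h}
T:=\lfloor\log_2(M/n)\rfloor,\qquad h:=2^{-T}\le\min\Big(\frac12,\ \frac{10\kappa K}{M}\Big).
\end{equation}
In the next two subsections the date is suppressed.

\subsection{The regression step}
Define the design measure and its weight by
\[
\nu(dx):=\frac{|\psi(x)|^2}{\tr\G}\,\mu(dx),\qquad w(x):=\frac{\tr\G}{|\psi(x)|^2}.
\]
Start from $\beta^0=0$. In round $t=0,\dots,T-1$, draw $n$ points $U^{t,i}\sim\nu$ and observe a response $Y^{t,i}$ at each. All pairs $(U^{t,i},Y^{t,i})$ are independent. Apply pseudo regression to the residuals,
\begin{equation}\label{eq:update}
\beta^{t+1}:=\beta^t+\frac1n\,\G^{-1}\sum_{i=1}^n w(U^{t,i})\,\psi(U^{t,i})\big(Y^{t,i}-\psi(U^{t,i})^\top\beta^t\big),
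\end{equation}
and return
\begin{equation}\label{eq:out}
\overline\beta:=(1-h^2)\,\beta^T .
\end{equation}
A response in round $t$ will be an average of $2^t$ simulations. Thus at most $M$ simulations are used, while \eqref{eq:update} involves only $nT$ points. The slight shrinkage in \eqref{eq:out} prevents the step from amplifying errors inherited from later dates.

\subsection{Randomized evaluation of the value function}
Let $f\ge0$ and $\beta\in\mathbb R^K$, and fix a noise level $\lambda>0$. We need a cheap substitute for $\max(f,\beta^\top\psi)$. Let $r_s(\beta)$ be the sum of the $K-s$ smallest of the numbers $|\beta_k|$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(\beta):=\min_{0\le s\le K}\Big(s+\frac{r_s(\beta)^2}{\lambda^2}\Big)\le\min\Big(K,\ \frac{|\beta|_1^2}{\lambda^2}\Big).
\end{equation}
Discard the zero coefficients and relabel the others so that $|\beta_1|\ge\dots\ge|\beta_{K'}|>0$. With $s$ a minimizer in \eqref{eq:Gamma}, define for $0\le k\le K'$
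\[
p_k:=\begin{cases}1,&k\le s,\\ \min\big(1,|\beta_k|\,r_s(\beta)/\lambda^2\big),&k>s,\end{cases}
\qquad g_k:=\max\Big(f,\sum_{i=1}^k\beta_i\psi_i\Big).
\]
To evaluate at $x$, draw a fresh uniform variable $W$ on $(0,1)$ and return
\begin{equation}\label{eq:vhat}
\widehat v(x):=g_0(x)+\sum_{k=1}^{K'}\frac{1_{\{W\le p_k\}}}{p_k}\big(g_k(x)-g_{k-1}(x)\big).
\end{equation}
The $p_k$ are positive and nonincreasing, so the computation ends at the first $k$ with $p_k<W$. Each earlier term needs one new basis function.

\subsection{Replicated variant of Tsitsiklis--Van Roy}
The two steps are combined as follows.

\begin{algorithm}\label{alg:main}
Set $\widehat v_J:=f_J$. For $j=J-1,\dots,0$, using fresh randomness:
\begin{enumerate}
\item Run \eqref{eq:update}--\eqref{eq:out} with $\mu_j$ and $\psi_j$, and call the result $\overline\beta_j$. The response at a point $x$ in round $t$ is
\[
2^{-t}\sum_{r=1}^{2^t}\widehat v_{j+1}(X^{(r)}),\qquad X^{(r)}\sim P_j(x,\cdot)\ \text{independent}.
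\]
\item Set $\overline c_j:=\overline\beta_j^\top\psi_j$, and let $\widehat v_j$ be the procedure \eqref{eq:vhat} for $f_j$ and $\overline\beta_j$.
\end{enumerate}
\end{algorithm}

No decay rate or ordering of the basis has to be supplied. The probabilities are computed from the estimated coefficients.

\section{Accuracy analysis of replicated pseudo regression}\label{sec:acc}

\subsection{Accuracy of a single step}
In the recursion, the mean $u$ of the responses differs from the function $c$ that we want. The first result allows for this. Let $\|\cdot\|$ be the norm of $L^2(\mu)$ and $\Pi$ the orthogonal projection onto the span of $\psi$.

\begin{proposition}[Accuracy of the regression]\label{prop:reg}
Let the eigenvalues of $\G$ lie in $[1/\kappa,1]$, and let $u,c,\varsigma\in L^2(\mu)$. Suppose that, given $U^{t,i}=x$, the response $Y^{t,i}$ has mean $u(x)$ and variance at most $2^{-t}\varsigma(x)^2$. Then
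\[
\E\|\overline\beta^\top\psi-c\|^2\le\|u-c\|^2+\tfrac32\|c-\Pi c\|^2+h\|\varsigma\|^2+h^2\|c\|^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:reg}. What matters for the recursion is that $\|u-c\|^2$ has coefficient one. The next lemma is proved in Appendix~\ref{app:eval}.

\begin{lemma}[Accuracy of the evaluation]\label{lem:eval}
If the eigenvalues of $\G$ are at most one, then \eqref{eq:vhat} satisfies
\[
\E\,\widehat v(x)=\max\big(f(x),\beta^\top\psi(x)\big),\qquad \int\Var\widehat v(x)\,\mu(dx)\le\lambda^2 .
\]
At every $x$, the expected number of basis functions evaluated is at most $\Gamma_\lambda(\beta)$.
\end{lemma}

\subsection{Convergence of the algorithm}
We can now state the counterpart of \eqref{eq:BRS}. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} satisfies, for $0\le j<J$,
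\begin{equation}\label{eq:main}
\E\|\overline c_j-c_j\|_j^2\le\mathcal E_j:=\sum_{l=j}^{J-1}R^{l-j}\Big(\tfrac32a_l^2+h(2\sigma_l^2+\lambda^2)+h^2\|c_l\|_l^2\Big).
\end{equation}
Suppose in addition that $0\le f_l\le D$ for all $l$. For $\lambda=D$,
\begin{equation}\label{eq:bounded}
\mathcal E_j\le\sum_{l=j}^{J-1}R^{l-j}\Big(\tfrac32a_l^2+20\kappa D^2\frac KM\Big).
\end{equation}
For $\lambda=D/\sqrt J$ and $M\ge10\kappa JK$,
\begin{equation}\label{eq:total}
\mathcal E_j\le R^{J-j-1}\Big(\tfrac32\sum_{l=j}^{J-1}a_l^2+40\kappa D^2\frac KM\Big).
\end{equation}
\end{theorem}

By \eqref{eq:bounded}, the estimate \eqref{eq:BRS} holds with a leading constant depending only on $\kappa$ and $D$, and with last factor $(\sum_{i<J-j}R^i)^{1/2}$. So replication and randomization lose nothing in the rate. That projection errors add in squares goes back to \cite{TV}, in the case of exact projections. The step from \eqref{eq:main} to \eqref{eq:total} is a total variance argument as in \cite{AMK}.

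\subsection{On the measures and the coefficients}
If the $\mu_j$ are the marginals of the chain for some initial law, then $R=1$. More generally, $R^J$ stays bounded when $R=1+O(1/J)$. By Lemma~\ref{lem:eval}, the cost will also depend on the $\ell^1$ norms of the coefficients. Smoothing by $P_j$ can bound these uniformly in $K$, even for rough cash-flows.

\begin{example}\label{ex:BS}
In the Black--Scholes model with equidistant dates, take the rescaled driving Brownian motion as the state, so that $P_j(x,\cdot)=N(x,I_d)$. For some $t_0>0$ and $0\le j\le J$, let $\mu_j=N(0,(t_0+j)I_d)$. Then $R=1$. Let $f_j\in L^2(\mu_j)$, which includes the max-call. With $H_0,H_1,\dots$ the orthonormal Hermite polynomials, use
\[
\psi_{j,k}(x)=\prod_{i=1}^dH_{k_i}\big(x_i/\sqrt{t_0+j}\big),\qquad k\in\mathbb N_0^d,\quad |k|_1\le p,
\]
where $p\ge1$. For every multi-index $k$ we have $P_j\psi_{j+1,k}=\rho_j^{|k|_1}\psi_{j,k}$, with $\rho_j^2=(t_0+j)/(t_0+j+1)$. Expanding $v_{j+1}$ and using Cauchy--Schwarz gives
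\[
a_j\le\rho_j^{p+1}\|v_{j+1}\|_{j+1},\qquad |\gamma_j|_1\le(t_0+j+1)^{d/2}\|v_{j+1}\|_{j+1}.
\]
The second bound does not depend on $K=\binom{d+p}{p}$.
\end{example}

\section{Computational cost}\label{sec:cost}

We use the unit cost model of \cite[Remark~5.3]{BRS}. One unit is charged for simulating one transition, for evaluating one basis function at one point, and for one elementary operation. Evaluating a cash-flow or drawing a uniform number also costs one unit. All upper bounds below rely on the following.

\begin{assumption}\label{ass:cost}
The matrices $\G_j$ and $\G_j^{-1}$ are given, and a draw from $\nu_j$ has expected cost $O(K)$.
\end{assumption}

\begin{remark}
Like the Gram matrices, the design points can be prepared before the stopping problem is specified. For an orthonormal basis, one picks $k$ uniformly and samples from $\psi_k^2\,d\mu$. Rejection from $\mu$ takes $K^{-1}\sum_k\|\psi_k\|_\infty^2$ trials on average. This is $O(K)$ for the first $K$ trigonometric, Legendre or Haar functions.

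The assumption also holds in Example~\ref{ex:BS}. Let $\varphi$ be the standard normal density. Cram\'er's inequality $|H_k(x)|\le1.09\,e^{x^2/4}$ \cite[22.14.17]{AS} and the recurrence $xH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$ give
\[
H_k(x)^2\varphi(x)\le\min\big(\tfrac12,\ 2(k+1)/x^2\big).
\]
This envelope can be sampled by inversion and has integral $O(\sqrt{k+1})$. Sampling the $d$ coordinates thus takes $O(d+p)=O(K)$ trials.
\end{remark}

\subsection{Cost of the replicated algorithm}

\begin{theorem}\label{thm:cost}
Under Assumptions~\ref{ass:main} and~\ref{ass:cost}, Algorithm~\ref{alg:main} simulates at most $JM$ transitions. Its expected cost is
\begin{equation}\label{eq:cost}
O\Big(J\kappa K^2T+JM+M\sum_{j=1}^{J-1}\min\Big\{K,\ \Gamma_\lambda(\gamma_j)+\frac{\kappa K\mathcal E_j}{\lambda^2}\Big\}\Big),
\end{equation}
which is always $O(JMK)$.

Suppose that $\kappa=1$ and that a bound $B\ge\max_j|\gamma_j|_1$ is known. Before step (2), replace $\overline\beta_j$ by its Euclidean projection onto $\{|\beta|_1\le B\}$. Then Theorem~\ref{thm:main} remains valid, and the expected cost is
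\begin{equation}\label{eq:costB}
O\big(JM(1+B^2/\lambda^2)+JK^2\log K\big).
\end{equation}
The implied constants depend only on the one in Assumption~\ref{ass:cost}.
\end{theorem}

\begin{proof}
Apart from the responses, a round of \eqref{eq:update} costs $O(nK)=O(\kappa K^2)$. Sorting $\overline\beta_j$ and computing the $p_k$ costs $O(K^2)$ at most. Each date uses $n(2^T-1)\le M$ transitions. By Lemma~\ref{lem:eval}, a call of $\widehat v_j$ with $j<J$ has expected cost $O(1+\Gamma_\lambda(\overline\beta_j))$, given $\overline\beta_j$.

Since $r_s(\beta)=\min_{\#I=s}\sum_{k\notin I}|\beta_k|$, we have $r_s(\overline\beta_j)\le r_s(\gamma_j)+\sqrt K|\overline\beta_j-\gamma_j|$. Moreover $|\overline\beta_j-\gamma_j|^2\le\kappa\|\overline c_j-c_j\|_j^2$. Theorem~\ref{thm:main} therefore gives
\[
\E\,\Gamma_\lambda(\overline\beta_j)\le2\Gamma_\lambda(\gamma_j)+2\kappa K\mathcal E_j/\lambda^2 .
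\]
Together with $\Gamma_\lambda\le K$ this proves \eqref{eq:cost}. The bound $O(JMK)$ follows from $nT\le M$.

Projection onto the $\ell^1$ ball is soft thresholding, with a threshold found by sorting. The ball is convex and contains $\gamma_j$, so the projection does not increase $\|\overline c_j-c_j\|_j^2=|\overline\beta_j-\gamma_j|^2+a_j^2$. Hence the recursion \eqref{eq:rec} that proves Theorem~\ref{thm:main} still holds. Now $\Gamma_\lambda(\overline\beta_j)\le B^2/\lambda^2$. Finally, $T\le\log_2K+M/K^2$, which gives \eqref{eq:costB}.
\end{proof}

Knowledge of $B$ is not needed when the two terms in \eqref{eq:rate} are balanced. If $0\le f_l\le D$, $\lambda=D$ and $a_l^2\le D^2K/M$, then \eqref{eq:bounded} gives $M\kappa K\mathcal E_j/\lambda^2\le22\kappa^2JR^JK^2$. The noise in the estimated coefficients then adds only a term of order $K^2$.

In Example~\ref{ex:BS}, with $d$, $J$ and the cash-flows fixed, take $\lambda=1$, $p\asymp\log(1/\varepsilon)$ and $M\asymp K/\varepsilon^2$. Accuracy $\varepsilon$ then costs $O(\varepsilon^{-2}\log^d(1/\varepsilon))$, whereas $MK\asymp\varepsilon^{-2}\log^{2d}(1/\varepsilon)$.

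\subsection{Arbitrary coefficients}
If all coefficients have similar size, \eqref{eq:cost} may be of order $JMK$. For fixed $J$ the factor $K$ can still be removed, by computing the responses with a nested multilevel estimator. Such estimators are known \cite{SW,SWB}. Appendix~\ref{app:nested} gives an elementary version and combines it with Proposition~\ref{prop:reg}.

\begin{theorem}\label{thm:nested}
Assume only $0\le f_j\le D$, Assumption~\ref{ass:main}(i) and Assumption~\ref{ass:cost}. With the responses of Appendix~\ref{app:nested}, the scheme \eqref{eq:update}--\eqref{eq:out} yields
\[
\E\|\overline c_j-c_j\|_j^2\le\tfrac32a_j^2+25\kappa D^2\frac KM,\qquad 0\le j<J,
\]
at total expected cost $O\big(J\kappa K^2T+MT\,(6T+6J)^{2J-2}\big)$.
\end{theorem}

This covers every stopping problem admitted in \eqref{eq:BRS}. For fixed $J$ and $\kappa$, the cost is $M+K^2$ up to a power of $\log(M/K)$. That power grows with $J$, which Theorem~\ref{thm:cost} avoids.

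\subsection{Lower bounds and complexity}
We consider all adaptive randomized algorithms that terminate almost surely and return a coefficient vector $\widehat\beta$ for date $0$. They access the kernels only by simulating transitions, and the basis only by evaluating single functions. Dates, states and indices may be chosen freely. For the lower bound, arithmetic and full knowledge of $f_j,\G_j,\mu_j,\nu_j$ are free of charge.

\begin{theorem}\label{thm:lower}
Let $J\ge1$, $2\le m\le K-2$ and $0<\varepsilon\le1/24$. There is a finite family of problems with
\begin{gather*}
0\le f_j\le1,\qquad\kappa=1,\qquad R=1+1/J,\qquad R_\infty\le2,\\
a_j=0,\qquad|\gamma_j|_1\le1+5\varepsilon\sqrt m,
\end{gather*}
for which the following holds. Suppose an algorithm satisfies $\E\|\widehat\beta^\top\psi_0-c_0\|_0^2\le\varepsilon^2$ on every member. Then, on average over the family, its number $N$ of transitions and its number $Q$ of basis evaluations satisfy
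\[
\E N\ge\frac{Jm}{600\,\varepsilon^2},\qquad \E Q\ge\frac{m(m-1)}{20}.
\]
The same is true if the output is clipped to $[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $m=K-2$ and $\varepsilon^2=CK/M$, where $C$ is any constant and $M\ge576\,CK$. It follows that the rate \eqref{eq:rate} cannot be guaranteed at a cost below the order $JM+K^2$. On this family $M|\gamma_j|_1^2=O(M+K^2)$. For fixed $J$, Theorem~\ref{thm:cost} is therefore optimal up to a constant when $M\ge K^2\log K$, and up to a factor $\log K$ otherwise. The sample sizes used in the experiments of \cite{BRS}, $M=2\cdot10^6$ and $K\le126$, lie in the first regime.

To express this in terms of accuracy alone, fix $\alpha>0$, $J$ and $R\ge1+1/J$. Put
\[
L:=JR^J,\qquad K:=\big\lceil(3L/\varepsilon^2)^{1/(2\alpha)}\big\rceil .
\]
Consider the problems with $0\le f_j\le1$ that satisfy Assumption~\ref{ass:main} with $\kappa=1$ and have \emph{approximation rate $\alpha$}: for $j<J$ and $1\le k\le K$, the function $c_j$ lies within distance $k^{-\alpha}$ of the span of some $k$ basis functions. Charge $K$ units for a draw from $\nu_j$. Let $\mathcal C(\varepsilon)$ be the least worst-case expected cost of achieving $\max_j\E\|\overline c_j-c_j\|_j^2\le\varepsilon^2$ on this class.

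\begin{corollary}[Complexity]\label{cor:complexity}
As $\varepsilon\to0$,
\begin{align*}
&\mathcal C(\varepsilon)\asymp\varepsilon^{-2-1/\alpha}&&\text{if }\alpha>1/2,\\
&\varepsilon^{-2/\alpha}\lesssim\mathcal C(\varepsilon)\lesssim\varepsilon^{-2/\alpha}\log^2(1/\varepsilon)&&\text{if }\alpha\le1/2 .
\end{align*}
For $\alpha<1/2$ one logarithm suffices. Algorithm~\ref{alg:main} attains the upper bounds, with constants that for fixed $\alpha$ are polynomial in $J$ and $R^J$.
\end{corollary}

\begin{proof}
Take $\lambda=1$ and $M=\lceil40LK/\varepsilon^2\rceil$. Then $\mathcal E_j\le\varepsilon^2$ by \eqref{eq:bounded}, and so $MK\mathcal E_j=O(LK^2)$. Order the entries of $\gamma_j$ by decreasing modulus. The first has modulus at most one, and those of rank in $(2^i,2^{i+1}]$ have Euclidean norm at most $2^{-i\alpha}$. Thus
\[
|\gamma_j|_1\le1+\sum_{i\ge0:\ 2^i<K}2^{i(1/2-\alpha)} .
\]
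Hence $M(1+|\gamma_j|_1^2)$ is $O(M)$ for $\alpha>1/2$, is $O(M\log^2K)$ for $\alpha=1/2$, and is $O(MK^{1-2\alpha})=O(K^2)$ for $\alpha<1/2$. The upper bounds follow from \eqref{eq:Gamma} and \eqref{eq:cost}.

For the lower bounds, apply Theorem~\ref{thm:lower} with $m=\lfloor(6\varepsilon)^{-1/\alpha}\rfloor-2$. By \eqref{eq:coef}, two basis functions approximate $c_j$ within $6\varepsilon\le(m+2)^{-\alpha}$, and $m+2$ represent it exactly. Also $\|c_j\|_j\le1$. The family therefore has approximation rate $\alpha$, and $\mathcal C(\varepsilon)\gtrsim\varepsilon^{-2-1/\alpha}+\varepsilon^{-2/\alpha}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The accuracy of pseudo regression can be reached without evaluating the whole basis at every sample. Up to logarithms, the necessary and sufficient work is $M+K^2$ rather than $MK$. For approximation rates above $1/2$, the entire computation costs only a constant multiple of the simulations that any method must perform.

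The bound $K^2$ concerns methods that work for arbitrary bases, and need not apply to a particular structured basis. For $\alpha\le1/2$ a logarithmic gap remains. Lemma~\ref{lem:eval} relies on the Lipschitz dependence of the response on the continuation function, so it does not directly cover the stopped cash-flows of Longstaff and Schwartz. Finally, our results are operation counts, and we have not measured running times.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}
The first part is a noisy version of \cite[Lemma~1]{Kr}. Write $u_t=\psi^\top\beta^t$, $\Pi^\perp=I-\Pi$ and $b_t=\E\|u_t-\Pi u\|^2$. Condition on the rounds before $t$ and consider one summand
\[
Z=w(U)\,\G^{-1}\psi(U)\big(Y-u_t(U)\big)
\]
of \eqref{eq:update}. On $\{\psi\ne0\}$ we have $w\,d\nu=d\mu$ and $w|\psi|^2=\tr\G\le K$. Hence $\E Z=\G^{-1}\int\psi u\,d\mu-\beta^t$, and
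\[
\E\,Z^\top\G Z\le\kappa K\,\E\big[w(U)(Y-u_t(U))^2\big]\le\kappa K\big(\|u-u_t\|^2+2^{-t}\|\varsigma\|^2\big).
\]
So $u_{t+1}$ has conditional mean $\Pi u$. The $n\ge4\kappa K$ summands are conditionally independent, and therefore
\[
b_{t+1}\le\tfrac14\big(b_t+\|\Pi^\perp u\|^2+2^{-t}\|\varsigma\|^2\big).
\]
Since $b_0=\|\Pi u\|^2$ and $\sum_{t<T}4^{t-T}2^{-t}\le h$, iteration gives
\begin{equation}\label{eq:bT}
b_T\le h^2\|\Pi u\|^2+\tfrac13\|\Pi^\perp u\|^2+h\|\varsigma\|^2 .
\end{equation}

Put $q=h^2$. As $T\ge1$, we have $\E u_T=\Pi u$, and so
\[
\E\|(1-q)u_T-c\|^2=\|\Pi^\perp c\|^2+\|(1-q)\Pi u-\Pi c\|^2+(1-q)^2b_T .
\]
Expanding the squares shows that
\[
\|(1-q)\Pi u-\Pi c\|^2=(1-q)\|\Pi(u-c)\|^2+q\|\Pi c\|^2-q(1-q)\|\Pi u\|^2 .
\]
The negative term absorbs the contribution of $h^2\|\Pi u\|^2$ in \eqref{eq:bT}. The error is thus at most
\[
\|\Pi^\perp c\|^2+\|\Pi(u-c)\|^2+\tfrac13\|\Pi^\perp u\|^2+h\|\varsigma\|^2+h^2\|c\|^2 .
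\]
Finally, $(x+y)^2\le3x^2+\frac32y^2$ gives $\frac13\|\Pi^\perp u\|^2\le\|\Pi^\perp(u-c)\|^2+\frac12\|\Pi^\perp c\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:eval}}\label{app:eval}
Let $\xi_k=1_{\{W\le p_k\}}/p_k$, so that $\xi_0=1$. We have $\E\xi_k=1$, and $\E\xi_i\xi_k=1/p_i$ for $i\le k$. The increments $\xi_i-\xi_{i-1}$ are therefore centered and uncorrelated, with variances $1/p_i-1/p_{i-1}$. Summation by parts gives
\[
\widehat v(x)-g_{K'}(x)=\sum_{i=1}^{K'}(\xi_i-\xi_{i-1})\big(g_{K'}(x)-g_{i-1}(x)\big),
\]
which proves unbiasedness.

The maximum is $1$-Lipschitz and the eigenvalues of $\G$ are at most one, so $\|g_{K'}-g_{i-1}\|^2\le\sum_{k\ge i}\beta_k^2$. It follows that
\[
\int\Var\widehat v\,d\mu\le\sum_{i=1}^{K'}\Big(\frac1{p_i}-\frac1{p_{i-1}}\Big)\sum_{k\ge i}\beta_k^2=\sum_{k=1}^{K'}\beta_k^2\Big(\frac1{p_k}-1\Big).
\]
Only indices with $p_k<1$ contribute. Such an index satisfies $k>s$ and contributes at most $\lambda^2|\beta_k|/r_s(\beta)$. The sum is thus at most $\lambda^2$. The expected number of evaluations is $\sum_{k\ge1}p_k\le s+r_s(\beta)^2/\lambda^2=\Gamma_\lambda(\beta)$. \qed

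\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $e_j=\E\|\overline c_j-c_j\|_j^2$ and $\chi_j=\frac32a_j^2+2h\sigma_j^2+h^2\|c_j\|_j^2$. At date $J-1$, Proposition~\ref{prop:reg} applies with $u=c=c_{J-1}$ and $\|\varsigma\|=\sigma_{J-1}$. Hence $e_{J-1}\le\chi_{J-1}$.

Let $j<J-1$ and condition on the computations for the later dates. Put
\[
\overline v=\max(f_{j+1},\overline c_{j+1}),\qquad\Delta=\overline v-v_{j+1},
\]
so that $|\Delta|\le|\overline c_{j+1}-c_{j+1}|$. Write $\Var_x$ for the variance under $P_j(x,\cdot)$. By Lemma~\ref{lem:eval}, one simulation started at $x$ has mean $u(x)=c_j(x)+P_j\Delta(x)$ and variance
\[
\varsigma(x)^2=\Var_x(\overline v)+\int\Var\widehat v_{j+1}(y)\,P_j(x,dy).
\]
The same lemma and Assumption~\ref{ass:main}(ii) give
\[
\|\varsigma\|_j^2\le2\sigma_j^2+2\int\Var_x(\Delta)\,\mu_j(dx)+R\lambda^2 .
\]
Because $2h\le1$,
\[
\|P_j\Delta\|_j^2+2h\int\Var_x(\Delta)\,\mu_j(dx)\le\int\Delta^2\,d(\mu_jP_j)\le R\|\overline c_{j+1}-c_{j+1}\|_{j+1}^2 .
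\]
Apply Proposition~\ref{prop:reg} with $c=c_j$ and take expectations. We obtain
\begin{equation}\label{eq:rec}
e_j\le\chi_j+R\,(e_{j+1}+h\lambda^2).
\end{equation}
Backward induction yields $e_j+h\lambda^2\le\mathcal E_j$, which proves \eqref{eq:main}.

Now let $0\le f_l\le D$. Then $\sigma_l^2\le D^2/4$ and $\|c_l\|_l\le D$, so \eqref{eq:bounded} follows from \eqref{eq:h}. For \eqref{eq:total}, put $z_l=\|D-c_l\|_l^2$, and note that
\[
\sigma_l^2=\int(D-v_{l+1})^2\,d(\mu_lP_l)-z_l .
\]
For $l<J-1$ we have $0\le D-v_{l+1}\le D-c_{l+1}$, and hence $\sigma_l^2\le Rz_{l+1}-z_l$. Also $\sigma_{J-1}^2\le D^2-z_{J-1}$. The weighted sum telescopes to
\[
\sum_{l=j}^{J-1}R^{l-j}\sigma_l^2\le R^{J-j-1}D^2 .
\]
With $\lambda^2=D^2/J$ and $h\le1/J$, the terms of $\mathcal E_j$ containing $h$ add up to at most $4hD^2R^{J-j-1}$. Now use \eqref{eq:h}. \qed

\subsection{Proof of Theorem~\ref{thm:nested}}\label{app:nested}
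For $j<J$ and $\ell\ge0$ we construct random estimators $C_{j,\ell}(x)$ such that
\begin{equation}\label{eq:nestmse}
\E|C_{j,\ell}(x)-c_j(x)|^2\le D^22^{-\ell}\qquad\text{for all }x .
\end{equation}
Set $V_{j,\ell}=\max(f_j,C_{j,\ell})$ and $V_{j,-1}=0$. Then \eqref{eq:nestmse} implies $\E|V_{j,\ell}(x)-v_j(x)|^2\le D^22^{-\ell}$ for all $\ell\ge-1$.

Let $C_{J-1,\ell}(x)$ be the average of $f_J$ over $2^\ell$ transitions from $x$. For $j<J-1$, put $N_i=6(\ell+2)2^{\ell+1-i}$ and
\[
C_{j,\ell}(x)=\sum_{i=0}^{\ell+1}\frac1{N_i}\sum_{r=1}^{N_i}\big(V_{j+1,i}(X^{i,r})-V_{j+1,i-1}(X^{i,r})\big).
\]
The $X^{i,r}\sim P_j(x,\cdot)$ are independent, and every recursive call uses fresh randomness. The means telescope, so by induction the squared bias is at most $D^22^{-\ell-1}$. A difference on level $i$ has second moment at most $6D^22^{-i}$, so the variance is also at most $D^22^{-\ell-1}$. This proves \eqref{eq:nestmse}.

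We claim that, for an absolute constant $A_0$, one call of $V_{j,\ell}$ costs at most
\[
A_0\,2^\ell\big(6(\ell+J-j)\big)^{2(J-1-j)} .
\]
This is clear for $j=J-1$. Suppose it holds for $j+1$, and let $A=A_0(6(\ell+J-j))^{2(J-2-j)}$. A summand on level $i\le\ell+1$ then costs at most $3A2^i$, overhead included. The total is at most $36(\ell+2)^2A2^\ell$. As $J-j\ge2$, the claim follows.

In every round of the regression at date $j$, use the response $C_{j,T}(U)$. By \eqref{eq:nestmse}, its mean $u$ satisfies $\|u-c_j\|_j^2\le hD^2$, and we may take $\varsigma=D$. Proposition~\ref{prop:reg} bounds the mean square error by $\frac32a_j^2+\frac52hD^2$, and \eqref{eq:h} gives the stated accuracy. Each date needs $nT$ responses and $O(\kappa K^2T)$ further operations. Use $n2^T\le M$ and sum the geometric series over $j$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The family.} Let $\delta=6\varepsilon\le1/4$. The problems are indexed by $\theta\in\{\pm1\}^m$ and a permutation $\pi$ of $\{1,\dots,m\}$. The states are the pairs $(i,z)\in\{0,\dots,m\}\times\{\pm1\}$. At every date, $\mu$ gives mass $1/4$ to each of $(0,\pm1)$ and mass $1/(4m)$ to every other state.

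The states $(0,\pm1)$ are absorbing. From $(i,z)$ with $i\ge1$, the chain stays put with probability $1-1/J$, and moves to $(0,z')$ with probability $(\frac12+\delta\theta_izz')/J$. The cash-flows vanish before date $J$. At date $J$ they are $(1+z)/2$ in state $(0,z)$ and $1/2$ elsewhere. Then
\[
c_j(0,z)=\frac{1+z}2,\qquad c_j(i,z)=\frac12+\omega_j\delta\theta_iz\quad(i\ge1),\qquad\omega_j:=1-(1-1/J)^{J-j}.
\]
After $r$ steps from $\mu$, each absorbing state has mass $\frac14(2-(1-1/J)^r)$, and the other masses have decreased. This gives the stated bounds $R$ and $R_\infty$.

At every date, use the orthonormal functions
\[
\psi_k=\sqrt{2m}\,z\,1_{\{i=\pi(k)\}}\quad(k\le m),\qquad\psi_{m+1}=1,\qquad\psi_{m+2}=\sqrt2\,z\,1_{\{i=0\}}.
\]
If $K>m+2$, add a state coordinate that is constant in time and, under $\mu$, independent and uniform on $[0,1]$. Complete the basis with Rademacher functions of this coordinate. Then $a_j=0$, and the nonzero coefficients are
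\begin{equation}\label{eq:coef}
\gamma_{j,k}=\frac{\omega_j\delta\,\theta_{\pi(k)}}{\sqrt{2m}}\quad(k\le m),\qquad\gamma_{j,m+1}=\frac12,\qquad\gamma_{j,m+2}=\frac1{2\sqrt2}.
\end{equation}
The bound on $|\gamma_j|_1$ follows. None of $f_j,\G,\mu,\nu$ depends on $(\theta,\pi)$.

\emph{Reduction to signs.} Draw $\theta$ and $\pi$ independently and uniformly. Let $\widehat\theta_k\in\{\pm1\}$ be the sign of $\widehat\beta_k$, with an arbitrary convention at zero. If $\widehat\theta_k\ne\theta_{\pi(k)}$, the inner product of the output with $\psi_k$ differs from $\gamma_{0,k}$ by at least $|\gamma_{0,k}|$. This remains true after clipping, since by monotonicity the inner product then has the sign of $\widehat\beta_k$ or vanishes. As $\omega_0\ge1-e^{-1}$, we have $m\gamma_{0,k}^2=18\omega_0^2\varepsilon^2\ge7\varepsilon^2$. Bessel's inequality yields
\begin{equation}\label{eq:signs}
\frac1m\sum_{k=1}^m\PP\big(\widehat\theta_k\ne\theta_{\pi(k)}\big)\le\frac17 .
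\end{equation}

\emph{Transitions.} We use Assouad's method \cite{Ts}. Fix $\theta,\pi,k$, put $i=\pi(k)$, and compare with the problem in which $\theta_i$ is reversed. Only transitions out of $(i,\pm1)$ change their law. Each has relative entropy
\[
\frac{2\delta}J\log\frac{1+2\delta}{1-2\delta}\le\frac{16\delta^2}J .
\]
Let $N_i$ count these transitions. By the chain rule for relative entropy and Pinsker's inequality, the laws of the two runs are at total variation distance at most $(8\delta^2\E_{\theta,\pi}N_i/J)^{1/2}$. The two error probabilities of $\widehat\theta_k$ add up to at least one minus this distance. Average over $\theta,\pi,k$, and use Jensen's inequality and \eqref{eq:signs}:
\[
\frac27\ge1-\Big(\frac{8\delta^2\,\E N}{Jm}\Big)^{1/2}.
\]
This implies $\E N\ge Jm/(600\varepsilon^2)$.

\emph{Evaluations.} Evaluating $\psi_k$ at $(i,z)$, with $1\le k,i\le m$, amounts to the question $(k,i)$: is $\pi(k)=i$? Once $\theta$ and all random numbers are fixed, the run depends on $\pi$ only through the answers to such questions.

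Choose an ordered pair $k\ne l$ in $\{1,\dots,m\}$ uniformly and independently of everything else. Let $\pi'$ be $\pi$ with the values at $k$ and $l$ exchanged. The map $\pi\mapsto\pi'$, leaving all other randomness unchanged, is a measure preserving involution. The answers for $\pi$ and $\pi'$ differ exactly on the four questions in $\{k,l\}\times\{\pi(k),\pi(l)\}$. Let $A$ be the event that one of these is asked.

The two runs agree until the first such question, so $A$ is invariant under the involution. That question has a negative answer in exactly one of the two runs. Given $\pi$ and the run, each of $(k,\pi(l))$ and $(l,\pi(k))$ is uniform over the $m(m-1)$ questions with a negative answer. Consequently
\[
\PP(A)\le2\,\PP\big((k,\pi(l))\text{ or }(l,\pi(k))\text{ is asked}\big)\le\frac{4\,\E Q}{m(m-1)} .
\]
The event $A^c\cap\{\theta_{\pi(k)}\ne\theta_{\pi(l)}\}$ is also invariant, and has probability at least $\frac12-\PP(A)$. On it both runs return the same $\widehat\theta_k$, which is wrong in exactly one of them. By \eqref{eq:signs}, $\frac12(\frac12-\PP(A))\le\frac17$. Thus $\PP(A)\ge3/14$, and $\E Q\ge3m(m-1)/56\ge m(m-1)/20$. \qed

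\end{document}
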